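\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,pifont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand*{\EOP}{\hfill\ensuremath{\square}}

\title{An elementary proof of the regret bound for\\ two-level monotonic multistage recommender systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multistage recommender system predicts how far a user will follow an item along a chain of increasingly committed actions. Dai, Shen and Pan proposed a nonnegative latent factor classifier for this task and proved an exponential tail bound for its regret. Their proof combines double peeling, symmetrization, Talagrand's inequality and a chaining estimate. This article obtains the same rate, logarithmic factor and tail exponent without any of these tools. The penalty confines the estimator to a cube, rounding moves it to a fixed grid, and Markov's inequality rules out each bad grid point. The proof takes about a page and relies on no cited result.
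\end{abstract}

\noindent\textbf{Keywords:} Classification Regret, Discretization, Large-margin Loss, Nonnegative Latent Factor Model

\section{Introduction}

A multistage recommender system works with feedback that arrives in a fixed order, such as \textit{view}, \textit{like} and \textit{follow}, where each action is possible only after the previous one. Given the stage that a user has reached on an item, the system forecasts every later stage. \citet{dsp} make all these forecasts from one nonnegative latent factor model, fitted by a penalized large-margin criterion.

Their main result (Theorem~4 in the arXiv version) bounds the regret of the fitted classifier. With $N$ user-item pairs and $D$ parameters, the regret is of order $\{(D/N)\log(N/D)\}^{\alpha/(2-\min(1,\mu))}$ for large $N$, outside an event of exponentially small probability. Here $\alpha$ and $\mu$ are the exponents in a conversion condition and a variance condition. This article gives a short proof of that result.

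\subsection{Literature review and contributions}

The only earlier proof of the theorem that we know is the original one, which follows the scheme of \citet{wongshen} and \citet{shen}. It cuts the model into shells indexed by both excess risk and penalty. On each shell it applies Talagrand's inequality and symmetrization, and it bounds the resulting Rademacher complexity by a Euclidean entropy calculation and a chaining theorem of \citet{kol}. It then solves for the critical radius and sums over the shells.

The devices used here instead are classical. An exponential inequality with a union bound over discretized parameters is the method of \citet{barron}. Covers in the supremum norm, and the bound of order $\lambda^{-1/2}$ on a ridge-penalized minimizer, are standard for kernel methods \citep{cs,shs,sc}. The passage from a variance condition to an exponential moment is developed in \citet{erven}. Closest in strategy is \citet{mw}, who apply the Cram\'er--Chernoff method to each point of a net for independent, identically distributed data. Their net is taken in $L_2$, so they need a further localization theorem to pass from the class to the net, as do \citet{dinh}. Our grid approximates the loss at every possible outcome, so this step is not needed.

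The contribution of this article is to show that these devices suffice for the whole theorem:
\begin{itemize}
\item Peeling over the penalty is unnecessary. A crude deterministic bound on the estimator is enough, because the radius enters only through its logarithm.
\item Peeling over the excess risk is unnecessary. One choice of exponent in Markov's inequality serves every parameter whose excess risk is too large.
\item Symmetrization, chaining and Talagrand's inequality are unnecessary. Each score is a cubic polynomial with few terms, and counting them gives a grid small enough to reproduce the original logarithmic factor.
\end{itemize}

\section{Multistage classification with nonnegative latent factors}

We recall the model of \citet{dsp}. There are $n$ users, $m$ items and $T$ stages, and $N=nm$. The pair $(i,j)$ carries $\bm Z_{ij}=(\Delta_{ij},Y^1_{ij},\dots,Y^T_{ij})$, where $\Delta_{ij}\in\{0,1\}$ records whether the pair is observed and $Y^t_{ij}=\pm1$ is the feedback at stage $t$. By convention $Y^0_{ij}=1$, and negative feedback at one stage persists at all later ones. User $i$ has numerical covariates $\bm u_i\in[0,1]^{p_1}$ and categorical covariates $s_{il}\in\{1,\dots,n_l\}$, $l\le d_1$. Item $j$ likewise has $\bm v_j\in[0,1]^{p_2}$ and $o_{jl}\in\{1,\dots,m_l\}$, $l\le d_2$.

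For $0\le t'<t\le T$, the score for stage $t$ given positive feedback at stage $t'$ is
\begin{equation}\label{eq:score}
f^{t't}_{ij}(\theta)=\sum_{k=1}^K\Big(\bm A\bm u_i+\sum_{l=1}^{d_1}\bm a_{ls_{il}}\Big)_k\Big(\bm B\bm v_j+\sum_{l=1}^{d_2}\bm b_{lo_{jl}}\Big)_k\Big(1-\sum_{r=t'+1}^tq_{rk}\Big).
\end{equation}
The parameter $\theta=(\bm A,\bm B,\bm a,\bm b,\bm q)$ ranges over $[0,\infty)^D$, where
\[
D=(\Lambda+T)K,\qquad \Lambda=p_1+p_2+\sum_{l=1}^{d_1}n_l+\sum_{l=1}^{d_2}m_l .
\]
Write $\bff_\theta$ for the collection of scores. Given weights $w_{t't}\ge0$, not all zero, and a margin loss $V\ge 0$, put
\begin{equation}\label{eq:loss}
L_{ij}(\theta)=\sum_{0\le t'<t\le T}w_{t't}\,\Delta_{ij}\,\I(Y^{t'}_{ij}=1)\,V\big(Y^t_{ij}f^{t't}_{ij}(\theta)\big).
\end{equation}
The estimator is $\hat\bff=\bff_{\hat\theta}$, where $\hat\theta$ minimizes
\begin{equation}\label{eq:model}
N^{-1}\sum_{i,j}L_{ij}(\theta)+J_\lambda(\theta),
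\end{equation}
with $J_\lambda(\theta)=\lambda_1(\|\bm A\|_F^2+\|\bm B\|_F^2)+\lambda_2(\|\bm a\|_2^2+\|\bm b\|_2^2)+\lambda_3\|\bm q\|_2^2$. The misclassification error $e(\bff_\theta)$ is $N^{-1}\sum_{i,j}\E L_{ij}(\theta)$ computed with $\I(u\le0)$ in place of $V(u)$.

\section{Theory}

This section states the bound on the regret $e(\hat\bff)-e(\bar\bff)$. All probabilities are conditional on the covariates, given which the $\bm Z_{ij}$ are independent but need not be identically distributed.

Let $\bar\bff$ be a Bayes decision function of the form \eqref{eq:score} with $\bar K$ factors. When $K\ge\bar K$, padding with zeros gives $\bar\bff=\bff_{\bar\theta}$ with $\bar\theta\in[0,\infty)^D$. Let $B>0$ be an upper bound for all the values $V(Y^t_{ij}\bar f^{t't}_{ij})$, and set $V_B=\min(V,B)$. Define $L_{B,ij}$ by \eqref{eq:loss} with $V_B$ in place of $V$, and let $l_B(\theta)=N^{-1}\sum_{i,j}\E L_{B,ij}(\theta)$. The two assumptions are those of \citet{dsp}.

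\medskip
\noindent\textbf{Assumption A (Conversion).} For some $0\le\alpha\le\infty$ and $c_1>0$, whenever $0<\epsilon\le B$ and $l_B(\theta)-l_B(\bar\theta)\le\epsilon$,
\[
e(\bff_\theta)-e(\bar\bff)\le c_1\epsilon^\alpha .
\]

\noindent\textbf{Assumption B (Variance property).} For some $0\le\mu\le2$ and $c_2>0$, whenever $\epsilon\ge0$ and $l_B(\theta)-l_B(\bar\theta)\le\epsilon$,
\[
N^{-1}\sum_{i,j}\E\big(L_{B,ij}(\theta)-L_{B,ij}(\bar\theta)\big)^2\le c_2\epsilon^\mu .
\]

We also spell out two conventions that the original entropy calculation uses without comment. First, $V_B$ is Lipschitz, with constant $\ell$. That calculation takes $\ell=1$, as holds for the hinge, logistic and ramp ($\psi$) losses. Second, $J_\lambda=\lambda J$ with $\lambda>0$ and $J(\theta)\ge\|\theta\|_2^2$, as holds for $\lambda=\min(\lambda_1,\lambda_2,\lambda_3)$. Proposition~\ref{prop:mono} dispenses with both conventions for monotone losses.

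Put $\nu=\min(1,\mu)$, $\bar J=\max(J(\bar\theta),1)$, $\kappa=p_1+p_2+d_1+d_2$, and
\[
W=\sum_{t'<t}w_{t't},\qquad \bar w=\sum_{t'<t}w_{t't}^2,\qquad Q=\frac{N\bar wB\bar J\kappa\,(6T^3+T^2K)}{D}.
\]

\begin{theorem}[\citealp{dsp}]\label{thm:main}
Suppose that $K\ge\bar K$, that Assumptions A and B hold, and that $\hat\theta$ minimizes \eqref{eq:model} globally. There are constants $C,c>0$, depending only on $c_2,\mu,B,W$ and $\ell$, with the following property. If $\epsilon_{nm}^2\le\min(1,B)$ satisfies
\begin{equation}\label{eq:rate}
\epsilon_{nm}^2\ge C\Big(\frac DN\log\max(Q,3)\Big)^{\frac1{2-\nu}},
\end{equation}
and the penalty is tuned so that
\begin{equation}\label{eq:tune}
J_\lambda(\bar\theta)\le\tfrac58\epsilon_{nm}^2,\qquad \lambda\bar J\ge\tfrac18\epsilon_{nm}^2,
\end{equation}
then
\begin{equation}\label{eq:main}
\PP\big(e(\hat\bff)-e(\bar\bff)>c_1\epsilon_{nm}^{2\alpha}\big)\le\exp\big(-cN\epsilon_{nm}^{2(2-\nu)}\big).
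\end{equation}
\end{theorem}

Equality in \eqref{eq:rate} is the rate of \citet{dsp}, and their tuning $J_\lambda(\bar\theta)\sim\epsilon_{nm}^2/2$ implies \eqref{eq:tune}. Moreover, if $\lambda\bar J\le\gamma\epsilon_{nm}^2$, the right side of \eqref{eq:main} is at most
\[
c_3\exp\big(-c_4\,nm(\lambda\bar J)^{2-\min(1,\mu)}\big),\qquad c_3=1,\quad c_4=c\gamma^{\nu-2},
\]
which is their tail bound. Their tuning allows $\gamma=\bar J/J(\bar\theta)$, and this equals $1$ when $J(\bar\theta)\ge1$.

A constant in front of $\epsilon_{nm}^{2\alpha}$ appears in the original proof but is suppressed in the statement. For $0<\alpha<\infty$, renaming $(2c_1)^{1/\alpha}\epsilon_{nm}^2$ as $\epsilon_{nm}^2$ bounds the printed event $\{e(\hat\bff)-e(\bar\bff)\ge\epsilon_{nm}^{2\alpha}\}$ and changes only the constants in \eqref{eq:rate}--\eqref{eq:main}. The restriction $\epsilon_{nm}^2\le\min(1,B)$ excludes only rates bounded away from zero, for which the trivial bound $W$ on the regret is already of the required order.

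Table~\ref{tab:tools} compares the two proofs.

\begin{table}[ht]\centering\small
\begin{tabular}{@{}lcccc@{}}\toprule
Proof & Peeling & Symmetrization & Talagrand's inequality & Chaining\\\midrule
\citet{dsp} & \cmark & \cmark & \cmark & \cmark\\
This article & \xmark & \xmark & \xmark & \xmark\\\bottomrule
\end{tabular}
\caption{Tools needed (\cmark) and not needed (\xmark) by the two proofs of Theorem~\ref{thm:main}.}
\label{tab:tools}
\end{table}

We close with two complements on the scope of the statement. Neither is used to prove Theorem~\ref{thm:main}. The first replaces the grid by a count of sign patterns, an idea applied to low-rank prediction by \citet{saj}.

\begin{proposition}[Monotone losses]\label{prop:mono}
Let $V\ge0$ be nonincreasing, possibly discontinuous, and let $\lambda_1,\lambda_2,\lambda_3\ge0$. Then Theorem~\ref{thm:main} holds with $NT^2/D$ in place of $Q$ and without the second inequality in \eqref{eq:tune}.
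\end{proposition}

The second concerns the total weight $W$. The original proof uses $B$ as a bound for the truncated multistage loss, which is valid when $W\le1$. In general the bound is $BW$, and the resulting dependence of the constants on $W$ cannot be avoided.

\begin{proposition}[Total weight]\label{prop:weight}
Theorem~\ref{thm:main} is false if $C$ and $c$ are both required to be independent of $W$, even when a constant factor $c_3$ is allowed on the right of \eqref{eq:main}.
\end{proposition}

\appendix
\section*{Technical Proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.} Put $\delta=\epsilon_{nm}^2/8$, $M=BW$, and
\[
g_{ij}(\theta)=L_{B,ij}(\theta)-L_{B,ij}(\bar\theta),\qquad
\hat R(\theta)=N^{-1}\sum_{i,j}g_{ij}(\theta),\qquad
R(\theta)=l_B(\theta)-l_B(\bar\theta).
\]
Thus $|g_{ij}|\le M$, and $R(\theta)=\E\hat R(\theta)$ for each fixed $\theta$. By Assumption A, it is enough to bound $\PP(R(\hat\theta)>8\delta)$. Truncation never increases the loss and leaves it unchanged at $\bar\theta$. Comparing \eqref{eq:model} at $\hat\theta$ and $\bar\theta$ therefore gives
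\begin{equation}\label{eq:basic}
\hat R(\hat\theta)+J_\lambda(\hat\theta)\le J_\lambda(\bar\theta)\le5\delta .
\end{equation}

\noindent\textbf{Step 1} (One parameter). Fix $\theta$ with $r=R(\theta)\ge7\delta$. Let
\[
c_0=M+14c_2M^{\mu-\nu},\qquad \eta=\delta^{1-\nu}/c_0\le1/M .
\]
Since $\delta\le r\le M$, we have $r^\mu\le rM^{\mu-\nu}\delta^{\nu-1}$, and so $\eta c_2r^\mu\le r/14$. The inequality $\exp(-x)\le1-x+x^2$ for $|x|\le1$ gives $\E\exp(-\eta g_{ij})\le\exp(-\eta\E g_{ij}+\eta^2\E g_{ij}^2)$. By Markov's inequality, independence, and Assumption B with $\epsilon=r$,
\begin{equation}\label{eq:point}
\PP\big(\hat R(\theta)\le6\delta\big)\le\exp\big(\eta N(6\delta-r+\eta c_2r^\mu)\big)\le\exp\Big(-\frac{N\delta^{2-\nu}}{2c_0}\Big),
\end{equation}
where the last inequality uses $6\delta-\frac{13}{14}r\le-\delta/2$.

\medskip
\noindent\textbf{Step 2} (Rounding). From \eqref{eq:basic} and $\hat R\ge-M$ we get $\lambda\|\hat\theta\|_2^2\le M+1$. As $\lambda\ge\delta/\bar J$,
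\[
\hat\theta\in[0,\rho]^D,\qquad\text{where }\rho^2=(M+1)\bar J/\delta\ge1 .
\]
Let $G=\lceil2\ell WKT\kappa^2\rho^3/\delta\rceil$, and round $\hat\theta$ to a nearest point $\theta$ of the nonrandom grid $\{\rho/G,2\rho/G,\dots,\rho\}^D$. Each coordinate moves by at most $\rho/G$. By Lemma~\ref{lem:round} below, both $\hat R$ and $R$ move by at most $\delta$. If $R(\hat\theta)>8\delta$, this grid point has $R(\theta)\ge7\delta$, while $\hat R(\theta)\le6\delta$ by \eqref{eq:basic}. Summing \eqref{eq:point} over the grid points with $R(\theta)\ge7\delta$ yields
\begin{equation}\label{eq:union}
\PP\big(R(\hat\theta)>8\delta\big)\le G^D\exp\Big(-\frac{N\delta^{2-\nu}}{2c_0}\Big).
\end{equation}

\noindent\textbf{Step 3} (Size of the grid). For $C\ge8$, condition \eqref{eq:rate} gives
\begin{equation}\label{eq:delta}
N\delta^{2-\nu}\ge(C/8)\,D\log\max(Q,3).
\end{equation}
In particular $1\le1/\delta\le N/D$. The Cauchy--Schwarz inequality gives $W^2\le T^2\bar w$, so
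\[
KT\kappa^2\bar J^{3/2}\delta^{-5/2}\le\big(\kappa(6T+K)\bar JN/D\big)^3\le\big(Q/(BW^2)\big)^3 .
\]
Hence $G\le1+2\ell W(M+1)^{3/2}(Q/(BW^2))^3$, and $\log G\le C_0\log\max(Q,3)$ for a constant $C_0$ depending only on $B$, $W$ and $\ell$. Take $C=8\max(1,4c_0C_0)$. Then \eqref{eq:delta} gives $D\log G\le N\delta^{2-\nu}/(4c_0)$, and \eqref{eq:union} is at most $\exp(-N\delta^{2-\nu}/(4c_0))$. This proves \eqref{eq:main} with $c=1/(256c_0)$. \EOP

\begin{lemma}[Rounding error]\label{lem:round}
Let $\rho\ge1$, and let $\theta,\theta'\in[0,\rho]^D$ differ by at most $h$ in each coordinate. Then, for all $i,j$ and every value of $\bm Z_{ij}$,
\[
|L_{B,ij}(\theta)-L_{B,ij}(\theta')|\le2\ell WKT\kappa^2\rho^2h .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:round}.} Multiplying out \eqref{eq:score} writes each score as a sum of at most
\[
K(p_1+d_1)(p_2+d_2)(T+1)\le KT\kappa^2/2
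\]
monomials in $\theta$, of degree at most three and with coefficients in $[-1,1]$. Changing one factor at a time shows that each monomial moves by at most $3\rho^2h$. The claim follows because $V_B$ is $\ell$-Lipschitz and the weights sum to $W$. \EOP

\medskip
The proof of the main theorem is now complete. It remains to prove the two complements.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:mono}.} Inequalities \eqref{eq:basic} and \eqref{eq:point} are unaffected. With $Q=NT^2/D$, inequality \eqref{eq:delta} again gives $1\le1/\delta\le N/D$. To replace the grid we use the theorem of \citet{warren}, in the form given by \citet{gj}: if $s\ge D$, then $s$ real polynomials of degree at most $d$ in $D$ variables realize at most $(8\mathrm{e}ds/D)^D$ sign vectors in $\{-1,0,1\}^s$.

For $1\le k\le\lceil M/\delta\rceil$, let $\tau_k$ be the endpoint of the half-line $\{u:V_B(u)\ge k\delta/W\}$, or $0$ if this set is empty or all of $\mathbb R$. Consider the $s=T(T+1)N\lceil M/\delta\rceil\ge D$ polynomials $\pm f^{t't}_{ij}(\theta)-\tau_k$, each of degree at most three. Their signs determine every $V_B(\pm f^{t't}_{ij}(\theta))$ to within $\delta/W$, and hence every $g_{ij}(\theta)$ to within $\delta$, whatever the data.

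Choose one parameter in $[0,\infty)^D$ for each sign vector realized there, and use these points as the grid. Then \eqref{eq:union} holds with $G=24\mathrm{e}s/D\le48\mathrm{e}(M+1)Q^2$. Thus $\log G\le C_0\log\max(Q,3)$ with $C_0$ depending only on $M$, and the proof ends as in Step 3. \EOP

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:weight}.} Take the hinge loss $V(u)=(1-u)_+$, with $B=2$, $T=2$ and $K=1$. There are two users in different categories and $m$ items in one category, and all $N=2m$ pairs are observed. Thus $f^{01}_{ij}=a_ib(1-q_1)$ and $f^{12}_{ij}=a_ib(1-q_2)$. Adding covariates that are identically zero makes $D$ as large as we wish. With $H=N^3$, let
\[
(w_{01},w_{02},w_{12})=(1,0,H),\qquad \PP(Y^1_{ij}=1)=H^{-2},\qquad \PP(Y^2_{ij}=1\mid Y^1_{ij}=1)=\tfrac23 .
\]
For large $N$, the parameter $(a_1,a_2,b,q_1,q_2)=(1,1,1,2,0)$ is a Bayes rule with scores $\pm1$ and $\|\bar\theta\|_2^2=7$.

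Since $|g_{ij}|\le2+2H\,\I(Y^1_{ij}=1)$, Assumption B holds with $\mu=0$ and $c_2=16$. For a prediction with score $f$ and conditional success probability $\pi$, the excess $V_B$-risk is $|2\pi-1|(1-\bar f[f])\ge0$, where $[f]$ is $f$ clipped to $[-1,1]$. This is at least $1/3$ when $f\bar f\le0$, so Assumption A holds with $\alpha=1$ and $c_1=3$.

Suppose that $C$, $c$ and $c_3$ do not depend on $W$. Fix $D$ with $cC^2D>12$, define $\epsilon_{nm}$ by equality in \eqref{eq:rate}, and set $\lambda_1=\lambda_2=\lambda_3=\lambda=\epsilon_{nm}^2/14$. As $N\to\infty$ we have $\epsilon_{nm}\to0$, and eventually $Q\ge N$ and $2/N\le\lambda\le1/3$. The theorem would then give
\begin{equation}\label{eq:false}
\PP\big(e(\hat\bff)-e(\bar\bff)\ge1/4\big)\le c_3N^{-cC^2D}=o(N^{-12}).
\end{equation}

Consider the event that each user has exactly one pair with $Y^1=1$, and that this pair has $Y^2=1$ for user 1 and $Y^2=-1$ for user 2. Its probability is $\frac29m^2H^{-4}(1-H^{-2})^{N-2}$, which exceeds $N^{-12}$ for large $N$. On this event \eqref{eq:model} equals $\Phi+N^2\Psi+\lambda\|\theta\|_2^2$, where $\Phi\ge0$ is the average first-stage loss and
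\[
\Psi=V(a_1bz)+V(-a_2bz)\ge1,\qquad z=1-q_2 .
\]
At $(1,0,1,1,0)$ the criterion is at most $N^2+2$. A minimizer therefore has $\|\theta\|_2^2\le2/\lambda\le N$ and $\Psi\le3/2$, which forces $z\ne0$.

If $z>0$, then $a_1bz\ge1/2$ and $a_1b\le N/2$, so $b>0$ and $z\ge1/N$. Resetting $a_2$ to zero lowers $N^2\Psi$ by at least $Na_2b$, raises $\Phi$ by at most $(1+\sqrt N)a_2b$, and does not raise the penalty. Hence $a_2=0$. If $z<0$, the symmetric argument gives $a_1=0$. In either case all first-stage scores of one user vanish and count as errors, so the regret is at least $(1-H^{-2})/2\ge1/4$. This contradicts \eqref{eq:false}. \EOP

\end{document}
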